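# How Far to Jump: a Sharp Threshold for the Worst-Case Utility Loss of k-Jump Algorithms under l-Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner who publishes the first $l$-diverse generalization in a list of $n$ candidates may leak sensitive values to an adversary who knows this rule. The $k$-jump algorithms of Liu, Wang, Zhang and Zhu repair the leak. Their utilities are incomparable table by table, and their average utility was left open. We determine the factor by which their expected utility, on a uniformly random table, can fall below that of the unsafe rule, in the worst case over instances and over $l$. Published tables remain $l$-diverse, while the adversary's confidence may reach $s/l$. For $s=1$, the original setting, the loss is unbounded already for $n=2$. For fixed $k$ and $s>1$, it is $\Theta(n)$ if $k<s$, $\Theta(n^2)$ if $k=s$, and $\Theta(\lambda^n)$ if $k>s$, where $1+\lambda^{-1}+\dots+\lambda^{-(k-1)}=s$. Finally, the best worst-case loss of any safe algorithm using the same candidates is exactly $1+(n-1)(\sqrt s-\sqrt{s-1})^2$. A non-recursive algorithm with secret random choices attains this bound.

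## 1 Introduction

In micro-data disclosure, records are divided into groups, and only the multiset of sensitive values in each group is published. The result is *$l$-diverse* if no value occupies more than a $1/l$ fraction of a group. The *naive* algorithm tries generalization functions $g_1,\dots,g_n$ in order of utility and discloses the first $l$-diverse result. This is unsafe, because the failure of the earlier functions is itself informative [7, 10].

Liu, Wang, Zhang and Zhu [5] turn the naive algorithm into a family of safe ones. Before disclosing a generalization, a *$k$-jump algorithm* also tests the *disclosure set*, which consists of the tables that an informed adversary would still consider possible. If that test fails, the algorithm skips the next $k-1$ functions. The exponent in their running time bound is $n/k$, so long jumps are attractive. They also show that different jump distances are generally incomparable in utility, each being better on some table. They leave the average-case utility as an open question.

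Table 1 shows what a jump can cost. Among five patients A to E, two have cancer and the others have three different conditions. Let $l=2$. The groups of $g_1$ are ABC and DE, those of $g_2$ are CD and ABE, and $g_3$ has a single group.

| Patients with cancer | Naive | $k=1$ | $k=2$ |
|---|---|---|---|
| AD, AE, BD, BE, CD or CE | $g_1$ | $g_1$ | $g_1$ |
| AC, BC or DE | $g_2$ | $g_3$ | nothing |
| AB | $g_3$ | $g_3$ | nothing |

*Table 1: The Outputs of Three Algorithms*

Disclosing the second row under $g_2$ would link C to cancer with probability $2/3$. With $k=1$, that row moves on to $g_3$ and joins the third row, and together they are safe. With $k=2$, it skips $g_3$. The third row is then exposed and fails as well. Jumps can therefore cause further jumps, and the question is when this effect sustains itself.

We call the ratio between the expected utility of the naive algorithm and that of a safe one the *loss*. We also allow a *slack* $s\ge1$: published tables must be $l$-diverse, but the informed adversary's confidence may reach $s/l$. The algorithms of [5] have $s=1$. We make three contributions.

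First, we find the order of the worst-case loss for every jump distance. Without slack it is unbounded. For fixed $k$ and $s>1$, with the worst case taken over all $l$, it is linear, quadratic or exponential in $n$ according as $k<s$, $k=s$ or $k>s$. We also find the exact base of the exponential. A polynomial utility guarantee thus limits the jump distance to $s$.

Second, we consider the proposal in [5] to use the jump distances as a secret key. For every fixed $s$, a uniformly random key has worst-case loss $e^{\Omega(\sqrt n)}$.

Third, we determine how far any other strategy could improve on $k$-jump using the same $n$ functions. The optimal worst-case loss is exactly $1+(n-1)(\sqrt s-\sqrt{s-1})^2$. For $s=1$ and a fixed $l$, it is exactly $n-(n-1)/l$. Both values are attained by a randomized algorithm that makes at most $nl+1$ calls to the naive one.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 builds our main examples. Section 5 analyzes the $k$-jump algorithms, and Section 6 treats secret choices and arbitrary algorithms. Section 7 concludes.

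## 2 Related Work

### 2.1 Disclosure Under Publicly-Known Algorithms

The $l$-diversity principle is due to Machanavajjhala et al. [6]. Attacks that use knowledge of the algorithm were identified by Wong et al. [7] and by Zhang, Jajodia and Brodsky [10]. The latter also proved that optimizing utility safely is NP-hard. Our lower bounds hold regardless of running time.

The closest work is [5], together with the exclusive strategy [11], in which every jump ends in disclosing nothing. Their incomparability results concern individual tables, whereas we bound the gap in expected utility.

Cormode et al. [2] showed that, for certain classes of algorithms, such attacks raise the adversary's confidence by at most a small constant factor. This motivates our slack parameter. Xiao, Tao and Koudas [9] and Jin, Zhang and Das [3] designed efficient safe algorithms that form their own groups. Our bounds concern algorithms that, as in [5], must choose from a given list.

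### 2.2 Related Techniques

Our definition of safety for randomized algorithms follows [9]. The count in Lemma 3 for $k=1$ resembles the greedy covering argument of Córdoba and Fefferman [1]. The algorithm of Section 6.2 borrows two ideas. Deciding by means of sampled databases is familiar from simulatable auditing [4]. Assignments that differ at every individual are used in non-homogeneous generalization [8].

## 3 The Model

Section 3.1 describes tables, safety and utility. Section 3.2 describes the algorithms. Table 2 collects the notation.

| Notation | Meaning |
|---|---|
| $T$, $t$ | Set of possible tables, a table |
| $g_i$, $w_i$ | Generalization function, its utility |
| $per(g_i(t))$, $ds_i(t)$ | Permutation set, disclosure set |
| $l$, $s$, $k$ | Diversity, slack, jump distance |
| $u(a)$ | Expected utility of algorithm $a$ |
| $L_k(n,s)$, $L_{opt}(n,s)$ | Worst-case losses |

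*Table 2: Notation*

### 3.1 The Basic Model

Fix an integer $l\ge2$, a finite set of individuals, and a multiset of equally many sensitive values. A *table* $t$ assigns these values to the individuals, and $T$ is the set of all tables. The secret table is uniform on $T$.

A *generalization function* $g$ is a partition of the individuals into groups. The generalization $g(t)$ lists the groups and the multiset of values in each. Its *permutation set* is $per(g(t))=\{t':g(t')=g(t)\}$.

The *confidence* of a distribution on tables is $\max_{x,v}\Pr[t(x)=v]$. The confidence of a nonempty set is that of the uniform distribution on it. We call $g$ *valid* for $t$, and call $per(g(t))$ valid, if this set has confidence at most $1/l$. Equivalently, each group $G$ holds at most $\lfloor |G|/l\rfloor$ copies of each value. We call that number the *capacity* of $G$. A value that occurs only once in the table is *unique*.

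An *instance* consists of $l$, $T$, distinct functions $g_1,\dots,g_n$, and utilities $w_1\ge\dots\ge w_n\ge0$. An *algorithm* $a$, possibly randomized, maps $t$ either to some $g_i(t)$ with $g_i$ valid for $t$, earning $w_i$, or to $\emptyset$, earning $0$. Its expected utility is $u(a)$.

**Definition 1 (Safe Algorithm).** *Let $s\ge1$ be real. An algorithm is $s$-safe if, given any output other than $\emptyset$ that has positive probability, the conditional distribution of $t$ has confidence at most $s/l$.*

The adversary knows the algorithm but not its random choices. As in [5], no test is applied to the output $\emptyset$.

### 3.2 The Algorithms $a_{naive}$ and $a_{jump}$

The algorithm $a_{naive}$ uses the first valid function, if there is one. No algorithm earns more on any table.

Given a vector $\vec k$ of positive integers, $a_{jump}(\vec k,s)$ starts at step $1$ and acts as follows at step $i\le n$.

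1. If $g_i$ is not valid for $t$, it moves to step $i+1$.
2. Otherwise, let $ds_i(t)$ be the set of tables in $per(g_i(t))$ whose runs reach step $i$. If this set has confidence at most $s/l$, the algorithm discloses $g_i(t)$.
3. Otherwise $t$ *fails* at step $i$, and the algorithm moves to step $i+\vec k[i]$.

Beyond step $n$ it returns $\emptyset$. The algorithm is $s$-safe by construction, and for $s=1$ it is that of [5]. No table fails at step $1$. We write $k$ for the vector whose entries all equal $k$.

**Definition 2 (Loss).** *On an instance with $u(a_{naive})>0$, the loss of $a$ is $u(a_{naive})/u(a)$. Over all such instances with at most $n$ functions and any $l$, let $L_k(n,s)$ be the supremum of the loss of $a_{jump}(k,s)$. Let $L_{opt}(n,s)$ be the supremum of the least loss of an $s$-safe algorithm.*

When every $w_i$ is $1$, the loss of $a_{jump}$ is the number of tables that $a_{naive}$ discloses divided by the number that $a_{jump}$ discloses.

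## 4 The Switch Construction

Bounding an average requires control over all tables at once. Section 4.1 builds instances in which validity depends only on a few nearly independent events. Section 4.2 gives a condition under which almost every disclosure set in them fails.

### 4.1 Switches and Types

Fix $m\ge1$ and $\delta\in(0,1)$, and put $\beta=\delta/(1-\delta)$ and $h=\lfloor(2\delta-\delta^2)l\rfloor$. Let $M$ be a large integer.

The individuals form a *pool* of size $lM$ and $m$ *switches*. Switch $r$ consists of a set $H_r$ of $l$ individuals and one further individual $x_r$. There are $h$ *common* values, each with $M$ copies. All other values are unique.

For a set $A$ of switches, called *open*, the function $g_A$ has these groups:

- $H_r\cup\{x_r\}$ for each $r\notin A$;
- $H_r$ for each $r\in A$;
- the pool together with all $x_r$, $r\in A$.

The last group has capacity at least $M$, and the others have capacity $1$. Let $\Omega$ be the set of tables in which no $H_r$ contains a repeated value. The *type* of $t\in\Omega$ is
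$$B(t)=\{r: t(x_r)\text{ also occurs in }H_r\}.$$
Then $g_A$ is valid for $t$ exactly when $t\in\Omega$ and $B(t)\subseteq A$. Let $N_0$ be the number of tables of empty type.

**Lemma 1.** *Fix $m$, $\delta$ and $s$. We can choose $M=M(l)$, and designate some valid permutation sets of each $g_A$ as regular, so that the following hold as $l\to\infty$, uniformly over regular sets.*

*(a) There are $(\beta^{|B|}+o(1))N_0$ tables of type $B$. The valid permutation sets that are not regular contain $o(N_0)$ tables in total.*

*(b) In a regular set of $g_A$, each type $B\subseteq A$ has frequency $\beta^{|B|}/(1+\beta)^{|A|}+o(1)$.*

*(c) If a distribution on a regular set of $g_A$ has confidence at most $s/l$, then $\Pr[r\in B(t)]\le s\delta+o(1)$ for each $r\in A$.*

*Proof.* First fix $l$ and let $M\to\infty$. In the limit, the individuals outside the pool are independent. Each receives any given common value with probability $1/l$, and a unique value with probability $1-h/l>0$. The event $\Omega$ has positive probability, and the switches remain independent when we condition on it.

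Let $J_r$ be the number of common values in $H_r$. Given $\Omega$, the probability that $J_r=j$ is proportional to
$$\pi_j=\binom lj\frac{h!}{(h-j)!}\,l^{-j}\Big(1-\frac hl\Big)^{l-j},\qquad\text{so}\qquad \frac{\pi_{j+1}}{\pi_j}=\frac{(l-j)(h-j)}{(j+1)(l-h)}.$$
This ratio decreases in $j$. For $0<y<2\delta-\delta^2$, its value at $j=\lfloor yl\rfloor$ tends to
$$\frac{(1-y)(2\delta-\delta^2-y)}{y(1-\delta)^2}$$
as $l\to\infty$. The limit is strictly decreasing in $y$ and equals $1$ at $y=\delta$. Hence, for each small $\varepsilon>0$, the terms $\pi_j$ decay geometrically away from $[(\delta-\varepsilon)l,(\delta+\varepsilon)l]$, at a rate independent of $l$. It follows that $J_r/l\to\delta$ in probability.

Given the values in all the sets $H_r$, the events $r\in B(t)$ are independent with probabilities $J_r/l$. So type $B$ has conditional probability $\delta^{|B|}(1-\delta)^{m-|B|}+o(1)$.

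Now choose $M\ge l$ so large that the conditional distribution given $\Omega$ is within $1/l$ of its limit in total variation. Choose $\varepsilon_l\to0$ slowly enough that $|J_r/l-\delta|\le\varepsilon_l$ for all $r$ on a $1-o(1)$ fraction of $\Omega$. For $r\in A$, the values in $H_r$ are determined by $g_A(t)$. Call a valid permutation set of $g_A$ regular if $|J_r/l-\delta|\le\varepsilon_l$ for all $r\in A$. This gives (a).

In a valid permutation set, the large group has $lM+|A|$ members and between $M-m$ and $M$ copies of each common value. The values $t(x_r)$, $r\in A$, are sampled from it without replacement. Given the other sampled values, the event $r\in B(t)$ therefore has probability $J_r/l+O(m/M)$. This gives (b).

Finally, that event says that $t(x_r)$ is one of $J_r$ specified values. Under the hypothesis of (c), its probability is at most $sJ_r/l$. □

### 4.2 Cascades of Failures

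A *schedule* is a sequence $A_1=\emptyset,A_2,\dots,A_n$ of sets of switches in which each $A_i$, $i\ge2$, contains a switch absent from all earlier sets. Each switch $r$ has a *weight* $\beta_r>0$. A type $B$ has weight $\prod_{r\in B}\beta_r$, and the weight of a family of types is the sum of their weights.

Given $\vec k$, the *failing path* of a nonempty type $B$ starts at step $1$. It moves from $i$ to $i+\vec k[i]$ if $B\subseteq A_i$, and to $i+1$ otherwise. Define three quantities:

- $W_i=\prod_{r\in A_i}(1+\beta_r)$ is the weight of all types contained in $A_i$.
- $D_i$ is the weight of the nonempty types contained in $A_i$ whose failing paths visit $i$.
- $W$ is the weight of the types contained in at least one $A_i$.

**Lemma 2.** *Suppose that $sD_i<W_i$ for $2\le i\le n$. For each $\varepsilon>0$, there is an instance with $n$ functions and all $w_i=1$ on which $a_{jump}(\vec k,s)$ has loss at least $W-\varepsilon$. If all weights equal $\beta$, the instance of Section 4.1 with $g_i=g_{A_i}$ has this property for every sufficiently large $l$.*

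*Proof.* Suppose first that all weights equal $\beta$. Tables of empty type are disclosed at step $1$. Every other table in $\Omega$ follows the failing path of its type for as long as it is undisclosed.

Let $C$ be a regular set of $g_i$, $i\ge2$, and let $r\in A_i$ be absent from the earlier sets. By Lemma 1(b), the disclosure set in $C$ has at most $(D_i/W_i+o(1))|C|$ tables. It includes all $(\delta+o(1))|C|$ tables with $r\in B(t)$, because no earlier function is valid for them. Their share of the disclosure set is thus at least $\delta W_i/D_i-o(1)$. Since $W_i/D_i>s$, Lemma 1(c) shows that the disclosure set fails for large $l$.

By Lemma 1(a), $a_{jump}$ therefore discloses $(1+o(1))N_0$ tables, while $a_{naive}$ discloses $(W+o(1))N_0$.

For general weights, take a small $\beta$ and replace switch $r$ by a bundle of $b_r=\lceil\log(1+\beta_r)/\log(1+\beta)\rceil$ switches of weight $\beta$, opened and closed together. The failing path of a type depends only on which bundles it meets. The nonempty subsets of bundle $r$ have weight $(1+\beta)^{b_r}-1$, which tends to $\beta_r$ as $\beta\to0$. Hence the new values of $D_i$, $W_i$ and $W$ tend to the old ones. The strict inequalities persist, and the first case applies. □

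## 5 Data Utility of k-Jump Algorithms

Section 5.1 shows that slack is necessary for any guarantee. Section 5.2 proves the threshold at $k=s$. Section 5.3 shows that exponential loss also occurs for a fixed $l$.

### 5.1 The Case Without Slack

**Proposition 1.** *For every $l\ge2$ and $\varepsilon>0$, there is an instance with two functions on which some $1$-safe algorithm discloses every table, but every $a_{jump}(\vec k,1)$ discloses less than an $\varepsilon$ fraction of them. In particular, $L_k(2,1)=\infty$.*

*Proof.* Take $lM+1$ individuals. One value $v$ has $M$ copies, and the others are unique. Choose $q$ with $2^{-q}<\varepsilon$. Let $g_1$ have $q$ groups of size $l$, one group $H$ of size $l+1$, and one group containing everyone else. Let $g_2$ have a single group, and put $w_1=w_2=1$. Always disclosing $g_2(t)$ is $1$-safe.

The capacities of $g_1$ sum to $M$. So $g_1$ is valid exactly when each of its $q+1$ small groups holds one copy of $v$. As $M\to\infty$, the probability of this event tends to some $\mu$ with
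$$0<\mu\le(1-1/l)^{(l-1)q}\le2^{-q}.$$
A member of $H$ has value $v$ with probability tending to $1/l$ overall, and with probability $1/(l+1)$ when $g_1$ is valid. On the disclosure set of $g_2$, the probability therefore tends to
$$\frac{1/l-\mu/(l+1)}{1-\mu}>\frac1l.$$
For large $M$, nothing is disclosed at step $2$. □

### 5.2 The Threshold at $k=s$

With slack, a disclosure set can fail only if a substantial part of its permutation set is missing. This yields a recurrence. For $s>1$, put $f_i=0$ for $i\le1$, and
$$(s-1)f_i=1+\sum_{j=1}^{k-1}f_{i-j}\qquad(i\ge2).\tag{1}$$

**Lemma 3.** *For $s>1$, we have $L_k(n,s)\le1+f_2+\dots+f_n$.*

*Proof.* Let $R_i$ be the number of tables disclosed at steps up to $i$. Let $F_i$ be the number that fail at step $i$, with $F_i=0$ for $i\le1$.

Suppose that the disclosure set $S$ of a valid permutation set $C$ fails at step $i$. Some event $t(x)=v$ holds for more than $s|S|/l$ tables of $S$, but for at most $|C|/l$ tables of $C$. Hence $(s-1)|S|<|C\setminus S|$.

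Every table in $C\setminus S$ was disclosed earlier or jumped over step $i$. The permutation sets of $g_i$ are disjoint, so
$$(s-1)F_i\le R_{i-1}+\sum_{j=1}^{k-1}F_{i-j}.$$
Since $R_i$ is non-decreasing, induction gives $F_i\le f_iR_i$.

Let $U_i$ be the number of tables that $a_{naive}$ discloses at steps up to $i$. Under $a_{jump}$, each of them reaches its first valid function and is either disclosed there or fails there. Therefore
$$U_i\le R_i+\sum_{j\le i}F_j\le(1+f_2+\dots+f_n)R_i.$$
Multiply by $w_i-w_{i+1}\ge0$, where $w_{n+1}=0$, and sum over $i$. □

**Theorem 1.** *Let $s>1$ and let $k\ge1$ be an integer.*

1. *If $k<s$, then*
$$1+\frac{n-1}{s-1}\le L_k(n,s)\le1+\frac{n-1}{s-k}.$$
2. *If $k=s$ and $Q=\lfloor(n-1)/k\rfloor$, then*
$$\frac{Q(Q+1)}{2k}\le L_k(n,s)\le1+\frac{n(n-1)}{2(k-1)}.$$
3. *If $k>s$, let $\lambda>1$ solve $\sum_{j=0}^{k-1}\lambda^{-j}=s$. Then, for a constant $C_{k,s}$,*
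$$\lambda^{n-1}\le L_k(n,s)\le C_{k,s}\,\lambda^{n-1}.$$

*Proof.* **Case $k<s$.** Induction in (1) gives $f_i\le1/(s-k)$, and Lemma 3 gives the upper bound.

For the lower bound, let $A_i=\{i\}$ for $i\ge2$, with all weights equal to some $\beta<1/(s-1)$. Then $sD_i=s\beta<1+\beta=W_i$, and $W=1+(n-1)\beta$. Apply Lemma 2 and let $\beta\to1/(s-1)$.

**Case $k=s$.** Equation (1) gives $f_i\le1/(k-1)+\max_{j<i}f_j$. Thus $f_i\le(i-1)/(k-1)$, which yields the upper bound.

For the lower bound we use $1+Qk$ functions. Write $(q,j)$ for step $2+qk+j$, where $0\le q<Q$ and $0\le j<k$, and call $q$ its *round*. The schedule is as follows.

- Step $(q,0)$ opens a *temporary* switch of weight $\gamma$. It stays open during round $q$ only.
- Step $(q,j)$, $j\ge1$, opens *permanent* switch number $p=q(k-1)+j$, of weight $1/(k+p-1)$. It is never closed.

The subsets of the first $p$ permanent switches have weight $(k+p)/k$, by telescoping. Those containing switch $p$ therefore have weight $1/k$. For every step,
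$$W_{(q,j)}=(1+\gamma)\,\frac{k+q(k-1)+j}{k}.$$

Consider a nonempty type made of permanent switches, the last of which opens at $(q',j)$. Its failing path reaches $(q',j)$ and afterwards visits only the steps $(q,j)$ with $q>q'$. A type containing the temporary switch of round $q$ can be contained in $A_i$ only during that round, and its first jump leaves the round. Hence
$$D_{(q,0)}=\frac{\gamma}{1+\gamma}W_{(q,0)},\qquad D_{(q,j)}=\frac{q+1+\gamma}{k}\quad(j\ge1).$$

The hypothesis of Lemma 2 holds at $(q,0)$ whenever $\gamma<1/(k-1)$. For $j\ge1$ and $\gamma=1/(k-1)$, we have
$$kD_{(q,j)}=q+1+\frac1{k-1}<q+1+\frac{j+1}{k-1}=W_{(q,j)}.$$
So the hypothesis holds at every step when $\gamma$ is slightly below $1/(k-1)$.

The types that contain the temporary switch of round $q$ contribute at least $\gamma(q+1)(k-1)/k$ to $W$. These families are disjoint for different rounds. Summing over $q$ and letting $\gamma\to1/(k-1)$ gives the lower bound.

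**Case $k>s$.** Put $b=1/(k-s)$. Then (1) becomes
$$(s-1)(f_i+b)=\sum_{j=1}^{k-1}(f_{i-j}+b).$$
The sequence $b\lambda^{i+k-3}$ satisfies the same homogeneous recurrence, and it is at least $f_i+b=b$ for $3-k\le i\le1$. By induction, $f_i\le b\lambda^{i+k-3}$ for all $i\ge2$. Summing gives the upper bound.

For the lower bound, let $A_i=\{2,\dots,i\}$, with all weights $\lambda-1$. Then $W_i=\lambda^{i-1}$. The types whose largest element is $r$ have weight $(\lambda-1)\lambda^{r-2}$, and their failing path is $1,2,\dots,r,r+k,r+2k,\dots$. Therefore
$$\frac{D_i}{W_i}<(1-\lambda^{-1})\sum_{q\ge0}\lambda^{-qk}=\frac{1-\lambda^{-1}}{1-\lambda^{-k}}=\frac1s.$$
Lemma 2 applies with $W=\lambda^{n-1}$. □

The base $\lambda$ increases with $k$. So the exponential lower bound also covers jump distances that grow with $n$, including the exclusive strategy [11] with slack.

### 5.3 The Case of a Fixed l

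The upper bounds of Theorem 1 hold for every $l$, but its lower bounds let $l$ grow. The next construction keeps $l$ fixed, at the cost of a smaller base.

**Theorem 2.** *Let $l,k\ge2$ and $1\le s<l\big(1-(1-1/l)^k\big)$. Over instances with this $l$ and $n$ functions, the supremum of the loss of $a_{jump}(k,s)$ is at least $\big(\frac{2l}{2l-1}\big)^{n-1}$.*

*Proof.* We may assume $n\ge2$. For $2\le r\le n$, take a set $H_r$ of size $2l-2$, a set $G_r$ of size $lM$, and an individual $x_r$. The groups of $g_i$ are these sets, with $x_r$ added to $G_r$ if $r\le i$ and to $H_r$ otherwise. Their capacities are $1$ and $M$, wherever $x_r$ is placed.

One value $v$ has $(n-1)(M+1)$ copies, the others are unique, and all $w_i=1$. Thus $g_i$ is valid exactly when every group is filled to capacity with $v$. Let $V_i$ be the set of such tables.

For $t\in V_i$, let $b$ be the largest $r\le i$ with $t(x_r)=v$, or $1$ if there is none. For $j\le i$, we have $t\in V_j$ exactly when $j\ge b$. So $t$ can reach step $i\ge2$ only if $b\ge2$ and $k$ divides $i-b$. It does reach step $i$ if $b=i$.

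In a valid permutation set of $g_i$, the events $t(x_r)=v$, $r\le i$, are independent with probability $\delta=M/(lM+1)$. In its disclosure set, the event $t(x_i)=v$ therefore has frequency at least
$$\frac{\delta}{\sum_{q\ge0}\delta(1-\delta)^{qk}}=1-(1-\delta)^k.$$
This exceeds $s/l$ for large $M$, so only $V_1$ is disclosed.

A table in either of $V_{i-1}$ and $V_i$ belongs to both exactly when $t(x_i)\ne v$. Hence
$$(1-\delta)|V_i|=\Big(1-\frac1{2l-1}\Big)|V_{i-1}|.$$
As $M\to\infty$, the ratio $|V_i|/|V_{i-1}|$ tends to $2l/(2l-1)$. The loss is at least $|V_n|/|V_1|$. □

The bound on $s$ tends to $k$ as $l\to\infty$. Thus, whenever $k>s$, some $l$ independent of $n$ already gives exponential loss.

## 6 Secret Choices and the Optimal Loss

Section 6.1 examines a secret choice among $k$-jump algorithms. Section 6.2 uses secret randomness differently, and Section 6.3 shows that the resulting algorithm has optimal worst-case loss.

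### 6.1 A Random Jump Vector

The key space in [5] has $(n-1)!$ vectors, since each step $i\ge2$ may jump to any of $i+1,\dots,n+1$.

**Theorem 3.** *Fix $s\ge1$. The algorithm that draws one of these vectors uniformly and runs $a_{jump}(\vec k,s)$ has loss $e^{\Omega(\sqrt n)}$ on some instances with $n$ functions and sufficiently large $l$.*

*Proof.* Let $n\ge4$, $z=\lceil\sqrt n\rceil$, $\delta=1/(sz)$ and $n'=\lfloor n/2\rfloor+1$. Use the instances of Section 4.1 with $A_i=\{2,\dots,i\}$. Put $w_i=1$ for $i\le n'$ and $w_i=0$ afterwards, so that only the first $n'$ steps matter.

Fix $2\le i\le n'$. Mark step $i$, and mark each step in $\{2,\dots,i-1\}$ from which repeated jumps lead to $i$. Let $Z_i$ be the number of marked steps. The types with largest element $r\le i$ have weight $\delta(1-\delta)^{i-r}W_i$, and they count toward $D_i$ only if $r$ is marked. Hence $D_i/W_i\le\delta Z_i$.

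Reveal the jumps from $i-1,i-2,\dots,2$ in that order. A step is marked exactly when its uniformly chosen destination is marked. This is a Pólya urn with one marked ball, $n+1-i$ unmarked balls and $i-2$ draws. Multiplying the probabilities of the draws gives
$$\Pr[Z_i=j+1]=\binom{i-2}{j}\,j!\,\frac{(n-2-j)!}{(n-i)!}\cdot\frac{(n+1-i)!}{(n-1)!}.$$
The ratio of consecutive terms is $(i-2-j)/(n-2-j)\le1/2$. Thus $\Pr[Z_i\ge z]\le2^{2-z}$.

Except with probability $n2^{2-z}$, we therefore have $sD_i<W_i$ for all $2\le i\le n'$. Lemma 2 then applies to the first $n'$ steps, with $W=(1-\delta)^{-\lfloor n/2\rfloor}$. There are finitely many keys, so one large $l$ serves for all of them. The expected utility, divided by $u(a_{naive})$, is at most
$$2(1-\delta)^{\lfloor n/2\rfloor}+n2^{2-z}=e^{-\Omega(\sqrt n)}.\qquad\square$$

### 6.2 The Algorithm $a_{decoy}$

The algorithm hides the input among $l$ tables that disagree at every individual, and balances the probability of disclosure among them.

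Let $C$ be a valid permutation set. For each group $G$, list its values in a fixed sorted order as $v_G(0),\dots,v_G(|G|-1)$, and put $d_G=\lfloor|G|/l\rfloor$. A *numbering* $\sigma$ maps each group $G$ bijectively to the integers modulo $|G|$. For $0\le e<l$, define $t_{\sigma,e}\in C$ by
$$t_{\sigma,e}(x)=v_G(\sigma(x)+e\,d_G)\qquad(x\in G).$$

**Lemma 4.** *For each $\sigma$ and $x$, the $l$ values $t_{\sigma,e}(x)$ are distinct. The number of numberings with $t_{\sigma,e}=t$ is the same for all $e$ and all $t\in C$.*

*Proof.* Since $ld_G\le|G|$, the $l$ positions are at cyclic distance at least $d_G$ from one another. Each value occupies at most $d_G$ consecutive positions, which proves the first claim. The number in the second claim is the product of the factorials of the multiplicities of the values within the groups. □

Put
$$c=\frac sl,\qquad \theta=\max_{0\le j<l}\frac{j(1-jc)}{l-j},\qquad \rho=1+(n-1)\theta,$$
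where $j$ ranges over integers. Table 3 gives the algorithm.

> **Input:** Table $t$.
> **Output:** A generalization or $\emptyset$.
> **Method:**
> 1. For each $i$ such that $g_i$ is valid for $t$:
>    - Draw $e$ uniformly from $\{0,\dots,l-1\}$.
>    - For $C=per(g_i(t))$, draw $\sigma$ uniformly subject to $t_{\sigma,e}=t$.
>    - Let $j$ be the number of tables among $t_{\sigma,0},\dots,t_{\sigma,l-1}$ on which $a_{naive}$ uses $g_i$.
>    - If $a_{naive}$ uses $g_i$ on $t$, let $y_i=\min(1,jc)$. Otherwise let $y_i=j\max(0,1-jc)/(l-j)$.
> 2. Return each such $g_i(t)$ with probability $y_i/\rho$, and $\emptyset$ with the remaining probability.

*Table 3: The Algorithm $a_{decoy}$*

It calls $a_{naive}$ at most $nl+1$ times. For rational $s$ and explicitly listed functions, it runs in expected polynomial time.

**Theorem 4.** *The algorithm $a_{decoy}$ is $s$-safe. On a uniformly random table, it outputs each generalization with exactly $1/\rho$ times the probability that $a_{naive}$ does. In particular, its loss is $\rho$.*

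*Proof.* The first formula for $y_i$ applies to at most one index and gives at most $1$. Whenever the second applies, we have $j<l$ and $y_i\le\theta$. So $\sum_i y_i\le\rho$, and the algorithm is well defined.

Fix a valid permutation set $C$ of $g_i$ and condition on $t\in C$. By Lemma 4, the pair $(\sigma,e)$ drawn for index $i$ is uniform over all pairs. Now fix $\sigma$, which determines $j$. As $e$ varies, the $l$ values of $y_i$ sum to
$$j\min(1,jc)+j\max(0,1-jc)=j.$$
This also holds for $j=l$, because $lc\ge1$. Given $\sigma$, the algorithm therefore uses $g_i$ with probability $j/(l\rho)$, while $a_{naive}$ uses it with probability $j/l$. Averaging over $\sigma$ proves the claim about outputs.

Each of the $l$ values of $y_i$ is at most $jc$, since $1-jc\le c(l-j)$. By Lemma 4, an event $t(x)=v$ holds for at most one $e$. Given $\sigma$, this event thus accounts for at most a fraction $c$ of the probability of using $g_i$. Averaging over $\sigma$ proves safety. □

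### 6.3 The Optimality of $a_{decoy}$

**Theorem 5.** *For all $n\ge1$ and $s\ge1$,*
$$L_{opt}(n,s)=1+(n-1)\big(\sqrt s-\sqrt{s-1}\big)^2.$$
*For $s=1$, the same supremum restricted to any fixed $l\ge2$ equals $n-(n-1)/l$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. For $0\le\delta<1$, put
$$\varphi(\delta)=\frac{\delta(1-s\delta)}{1-\delta}=2s-1-s(1-\delta)-\frac{s-1}{1-\delta}.$$
By the inequality of arithmetic and geometric means, $\varphi(\delta)\le(\sqrt s-\sqrt{s-1})^2$. For $s>1$, equality holds at $\delta=1-\sqrt{1-1/s}$, which lies in $(0,1/s)$. For $s=1$, it is approached as $\delta\to1$.

We have $\theta=\max_j\varphi(j/l)$, which is $(l-1)/l$ when $s=1$. Theorem 4 therefore gives both upper bounds.

For the first lower bound, fix $\delta\in(0,1/s)$. Use the instances of Section 4.1 with $A_1=\emptyset$ and $A_i=\{i\}$ for $i\ge2$. Let $w_1=1$ and $w_i=1-s\delta$ for $i\ge2$. By Lemma 1(a),
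$$u(a_{naive})=\big(1+(n-1)\varphi(\delta)+o(1)\big)N_0/|T|.$$

Let $a$ be any $s$-safe algorithm. Let $g$ be an output under $g_i$, $i\ge2$, whose permutation set is regular. By Lemma 1(c), the type is empty with conditional probability at least $1-s\delta-o(1)$. Hence
$$w_i\Pr[a(t)=g]\le(1+o(1))\Pr[a(t)=g,\ B(t)=\emptyset].$$
This inequality is immediate for $i=1$. Outputs with non-regular permutation sets have total probability $o(N_0/|T|)$. Summing over all outputs gives $u(a)\le(1+o(1))N_0/|T|$, uniformly in $a$. Letting $l\to\infty$ and optimizing $\delta$ proves the first claim.

For the second, fix $l$ and let $s=1$. Take sets $G_1,\dots,G_n$ of size $lM$ and one more individual $x$. The groups of $g_i$ are these sets, with $x$ added to $G_i$. There are $l-1$ common values with $nM$ copies each, the other values are unique, and all $w_i=1$. A function is valid exactly when each of its groups has $M$ copies of each common value.

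If $t(x)$ is unique, then either all functions are valid for $t$ or none is. Let $N_1$ count the tables of the former kind. In a valid permutation set of $g_i$, the group of $x$ has $M+1$ unique entries and $M(l-1)$ common ones. So $g_i$ is valid for another $N_1M(l-1)/(M+1)$ tables, in which $t(x)$ is common. These families are disjoint for different $i$, because $G_i$ is the only set with fewer than $M$ copies of $t(x)$. Thus $a_{naive}$ discloses
$$N_1\Big(1+\frac{n(l-1)M}{M+1}\Big)$$
tables.

Given any generalization disclosed by a $1$-safe algorithm $a$, the value $t(x)$ is unique with probability at least $1/l$. Hence $u(a)\le lN_1/|T|$. Letting $M\to\infty$ gives the lower bound $(1+n(l-1))/l=n-(n-1)/l$. □

## 7 Conclusion

Although $k$-jump algorithms are incomparable table by table, their guarantees on expected utility under $l$-diversity differ sharply. Without slack they have no finite guarantee. With a fixed slack $s>1$, their worst-case loss over all $l$ is polynomial in $n$ exactly when $k\le s$. No safe algorithm confined to the same functions avoids a linear worst-case loss, and the optimal factor can be attained without recursion.

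Three questions remain. First, for a fixed $l$ and $k\ge2$, our results leave the range $l(1-(1-1/l)^k)\le s<k$ undecided. Second, our optimal algorithm is randomized, and we have not determined the exact optimum for deterministic algorithms. Third, apart from Proposition 1, our lower-bound instances may have valid functions for only a small fraction of the tables. The losses could be smaller when the naive algorithm is required to disclose most tables.
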